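# A Relaxed CQ Algorithm with Two Stored Half-Spaces and Its Superpolynomial Rate for Piecewise Smooth Constraints under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a relaxed CQ algorithm that computes the viscosity solution $s=P_\Omega(\nabla h(s))$ of a split feasibility problem in Hilbert spaces, where $\nabla h$ is a contraction. Each iteration evaluates $h$ and $\nabla h$, linearizes each constraint once, and projects onto an intersection of four half-spaces. The algorithm converges strongly for every consistent problem whose subdifferentials are bounded on bounded sets, which is the setting of Suebcharoen et al. (2024). Suppose also that the constraint functions are maxima of finitely many smooth convex functions and that the nonaffine pieces satisfy Slater's condition. Then the error decays faster than every power of $1/n$, for any number of pieces and without a nondegeneracy assumption. Within this class, the rate is linear for smooth constraints, and for polyhedral constraints with strict complementarity. In contrast, the errors of the algorithm of Suebcharoen et al. are never summable when $\nabla h(s)\ne s$. The results apply to their signal recovery model whenever it is consistent.

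**Keywords:** split feasibility problem; relaxed CQ algorithm; viscosity solution; strong convergence; rate of convergence; signal recovery

**MSC:** 47J25; 65K05; 65K10; 90C25

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces, and let $A:X\to Y$ be a bounded linear operator with adjoint $A^*$. Given closed convex sets $C\subseteq X$ and $Q\subseteq Y$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Omega:=\{x\in C: Ax\in Q\}.$$
Byrne's CQ algorithm [2] solves it using the metric projections $P_C$ and $P_Q$. These can be expensive when
$$C=\{x: c(x)\le0\},\qquad Q=\{y: q(y)\le 0\}$$
for convex functions $c$ and $q$. Yang [3] therefore replaced the sets by half-spaces. Written in the space $X$, these are $\{c_n\le0\}$ and $\{q_n\le0\}$, where
$$c_n(x)=c(x_n)+\langle\lambda_n,x-x_n\rangle,\qquad q_n(x)=q(Ax_n)+\langle A^*\eta_n,x-x_n\rangle,\tag{1}$$
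with $\lambda_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$. Step sizes that do not involve $\|A\|$ were developed by López et al. [4] and by Ma and Liu [5].

In 2024, Suebcharoen et al. [6] proposed the inertial viscosity-type CQ algorithm (IVTCQA):
$$\begin{aligned}
\omega_n&=x_n+\chi_n(x_n-x_{n-1}), &\zeta_n&=\omega_n-\tau_n\nabla f_n(\omega_n),\\
\vartheta_n&=P_{C_n}[\zeta_n-\nu_n\nabla f_n(\zeta_n)],\qquad &x_{n+1}&=\alpha_n\nabla h(x_n)+\beta_nx_n+\gamma_n\vartheta_n.
\end{aligned}\tag{2}$$
Here $C_n\subseteq X$ and $Q_n\subseteq Y$ are Yang's half-spaces, $f_n=\frac12\|(I-P_{Q_n})A(\cdot)\|^2$, the step sizes $\tau_n,\nu_n$ are adaptive, and $\nabla h$ is a contraction. Their requirements include positive weights with
$$\alpha_n+\beta_n+\gamma_n=1,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \chi_n\|x_n-x_{n-1}\|=o(\alpha_n).\tag{3}$$
Their main theorem states that $x_n$ converges strongly to the point $s=P_\Omega(\nabla h(s))$. It gives no rate. Proposition 2 below shows that $\sum_n\|x_n-s\|=\infty$ whenever $\nabla h(s)\neq s$, however regular the constraints are. A fast version of that theorem therefore needs a different iteration.

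Several kinds of rates are known for related methods. CQ algorithms without a viscosity term converge linearly under regularity assumptions [7], but their limit is not a prescribed solution. Recent rates for Halpern iterations [8] and diagonal bilevel methods [9] under error bounds are polynomial. Haugazeau's method [10,11] selects a solution by storing one half-space. For a generalization of it, Pang [12] obtained an $O(1/n)$ rate under a linear error bound.

The faster rates known to us need more memory or more structure. Hildreth's method is linear on polyhedra [13], but keeps a multiplier for every inequality. The moving balls method [14] requires smooth constraints. For piecewise smooth minimization, the linearly convergent method of Zhang and Sra [15] uses a bundle whose size grows with the number of pieces. The nearly linear method of Davis and Jiang [16] needs little memory, but its analysis assumes a nondegenerate active manifold. The number of pieces matters in signal recovery, since the $\ell_1$-norm on $\mathbb R^N$ has $2^N$ of them.

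In this article, we show that two stored half-spaces suffice for a superpolynomial rate. Our results are as follows.

* Under the assumptions of [6] on $A,c,q,h$, our algorithm converges strongly to the same point $s$ (Theorem 1).
* If $c$ and $q$ are also piecewise smooth and satisfy Slater's condition, in the sense of Definition 1, then
$$\|x_n-s\|\le K\exp\Big(-\tfrac1K\,(n/\ln n)^{1/(d+3)}\Big),$$
where the integer $d\geq0$ measures the degeneracy of $s$ (Theorem 2).
* Within this class, the convergence is linear if $c$ and $q$ each have one smooth piece, or if all pieces are affine and $d=0$ (Theorem 2).

The algorithm is the same in all cases. It is not given $\|A\|$, the contraction constant, or the pieces. The only information it uses beyond that in (2) is the value of $h$. To our knowledge, no superpolynomial rate was previously known for this class with a fixed number of stored half-spaces and no nondegeneracy assumption.

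The construction draws on earlier ideas. Aggregation of half-spaces goes back to Haugazeau [10] and, in bundle methods, to Kiwiel [17]. Averaging of quadratic models is used as in [18], and stages that end when a residual has dropped by a fixed factor are familiar from level methods [19]. Our frozen half-space plays a role like that of the away step studied in [20]. The block induction in Lemma 8 is in the spirit of Amemiya and Ando [21]. Our contribution is the use of two separate aggregates, the rule for merging them, and the resulting rate analysis.

Section 2 collects the tools, and Section 3 contains the algorithm and the theorems. Section 4 treats signal recovery.

## 2. Preliminaries

Throughout, $\Omega\neq\emptyset$ and $\nabla h$ is a $\varrho$-contraction with $\varrho\in[0,1)$. Put
$$g:=\tfrac12\|\cdot\|^2-h,\qquad \Phi(x):=\max\{0,c(x),q(Ax)\}.$$
The letter $K\geq1$ denotes a constant that may change from line to line. It may depend on the problem and on the generated sequence, but not on iteration indices. We use standard facts about subdifferentials and polyhedral cones from [22,23].

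**Proposition 1.** *The function $g$ is $(1-\varrho)$-strongly convex, and $\nabla g$ is $2$-Lipschitz. Its unique minimizer on $\Omega$ is $s=P_\Omega(\nabla h(s))$, and*
$$\xi_*:=-\nabla g(s)=\nabla h(s)-s$$
*belongs to the normal cone $N_\Omega(s)$.*

**Proof.** The first two claims follow from $\nabla g=I-\nabla h$. The optimality condition $-\nabla g(s)\in N_\Omega(s)$ is equivalent to $s=P_\Omega(\nabla h(s))$. $\square$

**Definition 1.** We call a convex function *piecewise smooth* if it is either

(a) the maximum of finitely many differentiable convex functions whose gradients are Lipschitz on bounded sets, or

(b) the distance function of a nonempty set defined by finitely many continuous affine inequalities $\varphi\le0$.

The finitely many functions involved are its *pieces*. When $c$ and $q$ are piecewise smooth, let $\{\varphi_i\}_{i\in I}$ list the pieces of $c$ and the pieces of $q$ composed with $A$. Thus $\Omega=\{x:\varphi_i(x)\le0\text{ for all }i\}$. *Slater's condition* holds if some $\bar x\in\Omega$ satisfies $\varphi_i(\bar x)<0$ for every nonaffine $\varphi_i$.

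If all pieces are affine, Slater's condition only says that $\Omega\neq\emptyset$. We write
$$I_0:=\{i:\varphi_i(s)=0\},\qquad a_i:=\nabla\varphi_i(s).$$

**Lemma 1.** *Let $c,q$ be piecewise smooth and satisfy Slater's condition. Then:*

(i) *$\varphi_i\le K\Phi$ for all $i$, and $\operatorname{dist}(x,\Omega)\le K\Phi(x)$ on each bounded set;*

(ii) *$N_\Omega(s)=\operatorname{cone}\{a_i:i\in I_0\}$.*

**Proof.** The bound $\varphi_i\le K\Phi$ follows from Definition 1. Let $x$ range over a bounded set, and put $\beta=\max\{0,\max_i\varphi_i(x)\}$. By Hoffman's theorem [24], the distance to the solution set of a consistent finite system of affine inequalities is at most a constant times the largest violation. Hence some $x'$ with $\|x'-x\|\le K\beta$ satisfies all the affine inequalities.

The nonaffine pieces are at most $K\beta$ at $x'$, and at most some $-\iota<0$ at $\bar x$. Therefore $(1-t)x'+t\bar x\in\Omega$ for $t=K\beta/(K\beta+\iota)$. This gives $\operatorname{dist}(x,\Omega)\le K\beta$, and (i) follows.

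In (ii), the inclusion $\supseteq$ follows from convexity. Conversely, suppose that $\langle a_i,z\rangle\le0$ for all $i\in I_0$. The last estimate gives $\operatorname{dist}(s+tz,\Omega)=o(t)$ as $t\downarrow0$. Thus $\langle\xi,z\rangle\le0$ for all $\xi\in N_\Omega(s)$, and Farkas' lemma applies. $\square$

**Definition 2.** In the setting of Lemma 1, let $\mathcal N_*$ be the smallest face of $N_\Omega(s)$ containing $\xi_*$. The *degeneracy* of $s$ is
$$d:=\dim N_\Omega(s)-\dim\mathcal N_*.$$

The number $d$ is finite, even if $X$ is infinite-dimensional. The case $d=0$ is *strict complementarity*: $\xi_*$ lies in the relative interior of $N_\Omega(s)$.

Let $I_+:=\{i\in I_0:a_i\in\mathcal N_*\}$. The vectors $a_i$, $i\in I_+$, generate $\mathcal N_*$, and $\xi_*$ lies in its relative interior. Hence
$$\xi_*=\sum_{i\in I_+}\pi_ia_i\qquad\text{with all }\pi_i>0.\tag{4}$$
For $J\subseteq I_0$, define the closed subspaces
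$$T_J:=\{z:\langle a_i,z\rangle=0\text{ for all }i\in J\cup I_+\},\qquad T:=T_\emptyset .$$
Then $\xi_*\perp T$, and $T_J$ has codimension at most $d$ in $T$. Since there are finitely many sets $J$, linear algebra gives
$$\operatorname{dist}(z,T_J)\le K\sum_{i\in J\cup I_+}|\langle a_i,z\rangle|\qquad(z\in X,\ J\subseteq I_0).\tag{5}$$

**Lemma 2.** *In the setting of Lemma 1, every finite family $\{y_k\}$ in $\operatorname{cone}\{P_Ta_i:i\in I_0\}$ satisfies $\sum_k\|y_k\|\le K\|\sum_ky_k\|$.*

**Proof.** Since $P_Ta_i=0$ for $i\in I_+$, only the indices in $I_0\setminus I_+$ matter. Suppose that a convex combination $a=\sum\mu_ia_i$ over these indices has $P_Ta=0$. Then $a\in\operatorname{span}\mathcal N_*$, so $\xi_*-ta\in\mathcal N_*$ for small $t>0$. Since $\xi_*=(\xi_*-ta)+ta$ and $\mathcal N_*$ is a face, each $a_i$ with $\mu_i>0$ lies in $\mathcal N_*$. This is a contradiction.

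By compactness, $\|\sum\mu_iP_Ta_i\|$ is therefore bounded above and below by positive multiples of $\sum\mu_i$, for all $\mu_i\ge0$ indexed by $I_0\setminus I_+$. The latter quantity is additive, which proves the claim. $\square$

**Lemma 3.** *Let $E\subseteq X$ be a closed subspace, and suppose that $\|\xi+\nabla g(x)\|+\|\xi'+\nabla g(x')\|\le\rho$. Then*
$$\|x-x'\|+\|\xi-\xi'\|\le K\big(\|P_E(\xi-\xi')\|+\operatorname{dist}(x-x',E)+\rho\big),$$
*where $K$ depends only on $\varrho$.*

**Proof.** Let $w$ be the expression in parentheses, and let $t=\|x-x'\|$. We have $\|\xi-\xi'\|\le2t+\rho$. Use the strong monotonicity of $\nabla g$ and split the inner product along $E$ and $E^\perp$:
$$(1-\varrho)t^2\le\rho t+|\langle\xi-\xi',x-x'\rangle|\le 2wt+w^2.$$
Hence $t\le Kw$. $\square$

**Lemma 4.** *Let $t_1,\dots,t_m>0$ and $D\geq1$ satisfy $t_i+\dots+t_j\le D(t_i+t_j)$ for all $i\le j$. Then*
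$$m\le1+4D\ln\frac{t_1+\dots+t_m}{\min_it_i}.$$

**Proof.** Let $t_i$ be the smallest term, and put $S_j=t_i+\dots+t_j$. For $j>i$ we have $S_j\le2Dt_j$, so $S_{j-1}=S_j-t_j\le e^{-1/(2D)}S_j$. Thus $m-i\le2D\ln(S_m/t_i)$. The same argument to the left of $i$ bounds $i-1$. $\square$

## 3. Main Result

We first record the obstruction to fast convergence of (2).

**Proposition 2.** *Let $\{x_n\}$ be an infinite sequence generated by the IVTCQA under the requirements of [6]. If $\nabla h(s)\ne s$, then $\sum_n\|x_n-s\|=\infty$. In particular, $\|x_n-s\|$ is not $O(n^{-a})$ for any $a>1$.*

**Proof.** Inequality (19) of [6] states that $\|\vartheta_n-s\|\le\|x_n-s\|+\chi_n\|x_n-x_{n-1}\|$ for large $n$. By (2),
$$\alpha_n\xi_*=(x_{n+1}-s)-\alpha_n(\nabla h(x_n)-\nabla h(s))-\beta_n(x_n-s)-\gamma_n(\vartheta_n-s).$$
With (3), this gives $\alpha_n\|\xi_*\|\le\|x_{n+1}-s\|+\|x_n-s\|+o(\alpha_n)$. Now sum over $n$. $\square$

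Our requirements concern only the problem data.

**(R1)** $A:X\to Y$ is bounded and linear, and $\Omega\ne\emptyset$.

**(R2)** $c:X\to\mathbb R$ and $q:Y\to\mathbb R$ are convex and lower semicontinuous, and $\partial c,\partial q$ are bounded on bounded sets.

**(R3)** $h:X\to\mathbb R$ is differentiable, and $\nabla h$ is a contraction.

For the rates, we also use the following.

**(R4)** $c$ and $q$ are piecewise smooth and satisfy Slater's condition (Definition 1).

For a trial modulus $\kappa>0$, put
$$g_y(x):=g(y)+\langle\nabla g(y),x-y\rangle+\tfrac\kappa2\|x-y\|^2.$$
The algorithm maintains a quadratic $m_n=\frac\kappa2\|\cdot-u_n\|^2+\text{const}$ and two affine functions, the *frozen* function $F$ and the *working* function $W$. Let $\epsilon_n:=1/\sqrt{\ln(n+2)}$.

---

**Algorithm 1** Stored half-space CQ algorithm (SHCQA)

**Initialization:** Choose $x_0\in X$, $\kappa\in(0,1]$ and $B>0$.

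**Step 0.** Set $\alpha=\kappa/4$, $m_1=g_{x_0}$, $x_1=u_1=x_0-\nabla g(x_0)/\kappa$, and $n=1$.

**Step 1.** Compute
$$v_n=m_n(x_n),\quad e_n=g(x_n)-v_n,\quad \xi_n=\kappa(u_n-x_n),\quad H_n=\langle\xi_n,\cdot-x_n\rangle .$$
Check that
$$\|\xi_n+\nabla g(x_n)\|^2\le4e_n\qquad\text{and}\qquad v_n\le B.\tag{6}$$
If (6) fails, replace $(x_0,\kappa,B)$ by $(x_n,\kappa/2,2B)$ and restart from Step 0.

**Step 2.** Put $r_n=\sqrt{e_n}+\Phi(x_n)$. If $n=1$ or
$$r_n\le\tfrac12r_o+\epsilon_n\sqrt{v_n-v_o},\tag{7}$$
then *merge*: set $F:=H_n$, $W:=0$ and $o:=n$.

**Step 3.** Set $m_{n+1}=(1-\alpha)m_n+\alpha g_{x_n}$, so that
$$u_{n+1}=(1-\alpha)u_n+\alpha x_n+\tfrac14(\nabla h(x_n)-x_n).$$

**Step 4.** With $c_n,q_n$ as in (1), compute
$$x_{n+1}=P_{\Omega_n}(u_{n+1}),\qquad\Omega_n=\{F\le0,\ W\le0,\ c_n\le0,\ q_n\le0\}.$$
Take nonnegative multipliers, equal to zero for the constraints inactive at $x_{n+1}$, such that
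$$\kappa(u_{n+1}-x_{n+1})=\theta_{n+1}\nabla F+\beta_n\nabla W+\nu_n\lambda_n+\tau_nA^*\eta_n .$$
Set $W:=\beta_nW+\nu_nc_n+\tau_nq_n$, increase $n$ by one, and go to Step 1.

---

Each iteration applies $A$ and $A^*$ once. The multipliers in Step 4 serve as adaptive step sizes, and they solve a quadratic program in four variables. The number of stored vectors is fixed. A *run* is the part of the computation from one execution of Step 0 to the next.

**Lemma 5.** *Under (R1)–(R3), the SHCQA is well defined and restarts only finitely often. In each run, $H_n\le0$ on $\Omega$. Whenever (6) holds at index $n$,*
$$\Delta_n:=v_{n+1}-v_n\ge\tfrac\alpha3\big(e_n+\|x_{n+1}-x_n\|^2\big).\tag{8}$$

**Proof.** We argue by induction within a run, starting from $H_1=0$. Suppose that $F,W\le0$ on $\Omega$ at the start of Step 4. The subgradient inequality gives $\Omega\subseteq\Omega_n$, so the projection exists. The multipliers exist because the constraints are affine. After the update of $W$,
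$$H_{n+1}=\theta_{n+1}F+W,\qquad \theta_{n+1}F(x_{n+1})=W(x_{n+1})=0.\tag{9}$$
Indeed, the two sides of the first identity have the same gradient and vanish at $x_{n+1}$. Hence $W$ and $H_{n+1}$ are nonpositive on $\Omega$.

After Step 2, $H_n$ is a nonnegative combination of $F$ and $W$, whether or not a merge occurred. Thus $H_n(x_{n+1})\le0$. We also have
$$m_n=v_n-H_n+\tfrac\kappa2\|\cdot-x_n\|^2,\qquad g_{x_n}-m_n=e_n+\langle\nabla g(x_n)+\xi_n,\cdot-x_n\rangle .$$
With $t=\|x_{n+1}-x_n\|$, condition (6) and $\kappa=4\alpha$ give
$$\Delta_n\ge\alpha\big(2t^2+e_n-2t\sqrt{e_n}\big)\ge\tfrac\alpha3(e_n+t^2).$$
This proves (8), and shows that the square roots in Step 2 are defined.

Finally, suppose that $\kappa\le1-\varrho$ and $B\ge g(s)$. Then $g_y\le g$ for all $y$, so $m_n\le g$. Since $x_n$ minimizes $m_n$ over a set containing $s$, we get $v_n\le g(s)\le B$. Moreover, for every $z$,
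$$0\le(g-m_n)(x_n+z)\le e_n+\langle\nabla g(x_n)+\xi_n,z\rangle+\|z\|^2.$$
Minimizing over $z$ gives the first inequality in (6). Such a run never restarts, so there are finitely many restarts. $\square$

From now on, indices refer to the last run, which is infinite. Counting the earlier iterations would change only the constants in our estimates. Put
$$G_n:=g(s)-v_n .$$

**Theorem 1.** *Under (R1)–(R3), the sequence generated by the SHCQA converges strongly to $s=P_\Omega(\nabla h(s))$. Moreover, $G_n\downarrow0$ and*
$$r_n^2\le K\Delta_n,\qquad \|x_n-s\|^2+\|\xi_n-\xi_*\|^2+|H_n(s)|\le KG_n.\tag{10}$$

**Proof.** Expand $g$ at $x_n$ and use Proposition 1 and (6). For all $z\in X$, this gives
$$\tfrac{1-\varrho}4\|z-x_n\|^2-\tfrac4{1-\varrho}e_n\ \le\ g(z)+H_n(z)-v_n\ \le\ 2e_n+2\|z-x_n\|^2.\tag{11}$$
By (6) and (8), $v_n$ increases to a finite limit $v$. Also $e_n\to0$ and $\|x_{n+1}-x_n\|\to0$. Since $H_n(s)\le0$, taking $z=s$ in (11) shows that $\{x_n\}$ is bounded and $v\le g(s)$.

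By (R2), the sequences $\{\lambda_n\}$ and $\{\eta_n\}$ are bounded. Since $c_n(x_{n+1})\le0$ and $q_n(x_{n+1})\le0$, we obtain
$$\Phi(x_n)\le K\|x_{n+1}-x_n\|\to0.$$
Together with (8), this gives $r_n^2\le K\Delta_n$.

Let $x^*$ be a weak cluster point of $\{x_n\}$. The functions $\Phi$ and $g$ are weakly lower semicontinuous, so $x^*\in\Omega$ and
$$g(s)\le g(x^*)\le\lim_n(v_n+e_n)=v.$$
Hence $G_n\downarrow0$, and $e_n\le K\Delta_n\le KG_n$. Now (11) with $z=s$ bounds $\|x_n-s\|^2+|H_n(s)|$ by $KG_n$. Finally, $\|\xi_n-\xi_*\|\le2\sqrt{e_n}+2\|x_n-s\|$. $\square$

We next prepare the rates, assuming (R1)–(R4). If $G_n=0$ for some $n$, then all later iterates equal $s$. We may therefore assume that $G_n>0$ for all $n$. Write
$$\varphi_i^n:=\varphi_i(x_n)+\langle\nabla\varphi_i(x_n),\cdot-x_n\rangle$$
for the tangent of the piece $\varphi_i$ at $x_n$.

**Lemma 6.** *The following statements hold.*

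(i) *$G_n\le e_n+K\Phi(x_n)$, and hence $G_n\le Kr_n$.*

(ii) *$|\langle a_i,x_n-s\rangle|\le Kr_n$ for $i\in I_+$, and hence $\operatorname{dist}(x_n-s,T)\le Kr_n$.*

(iii) *There are sets $J_n\subseteq I$ such that $\nu_nc_n+\tau_nq_n$ is a nonnegative combination of $\{\varphi_i^n:i\in J_n\}$. For some $n_0$ and all $n\ge n_0$, they satisfy $J_n\subseteq I_0$ and*
$$|\langle a_i,x_n-s\rangle|\le K\sqrt{\Delta_n}\qquad(i\in J_n).$$

**Proof.** (i) By Lemma 1, $g(s)\le g(P_\Omega x_n)\le g(x_n)+K\Phi(x_n)$.

(ii) For $i\in I_+$, convexity gives $\langle a_i,x_n-s\rangle\le\varphi_i(x_n)\le Kr_n$. By (4) and the convexity of $g$,
$$\sum_{i\in I_+}\pi_i\langle a_i,x_n-s\rangle=\langle\xi_*,x_n-s\rangle\ge g(s)-g(x_n)\ge-e_n\geq -Kr_n.$$
All $\pi_i$ are positive, so each inner product is also at least $-Kr_n$. Now apply (5).

(iii) If $c$ has type (a), then $c_n$ is a convex combination of the tangents of the pieces attaining the maximum at $x_n$. If $c$ has type (b), then $\lambda_n\in N_C(P_Cx_n)$ and $c_n=\langle\lambda_n,\cdot-P_Cx_n\rangle$. In that case, $c_n$ is a nonnegative combination of the affine pieces vanishing at $P_Cx_n$. In both cases, the pieces involved satisfy $|\varphi_i(x_n)|\le K|c(x_n)|$.

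Put these pieces in $J_n$ if $\nu_n>0$. Then $c_n(x_{n+1})=0$, so $|c(x_n)|\le K\|x_{n+1}-x_n\|$. Treat $q$ and $\tau_n$ in the same way. By (8),
$$|\varphi_i(x_n)|\le K\sqrt{\Delta_n}\to0\qquad(i\in J_n).$$
Since $x_n\to s$ and $I$ is finite, $J_n\subseteq I_0$ for large $n$. For such $n$ and $i\in J_n$,
$$|\langle a_i,x_n-s\rangle|\le|\varphi_i(x_n)|+K\|x_n-s\|^2.$$
The last term is at most $K\sqrt{\Delta_n}$, by (10) and (i). $\square$

We have $r_n>0$ by Lemma 6(i), and $r_n\to0$. Hence merges occur infinitely often. An *epoch* is an interval $[o,n]$ between two consecutive merge indices, with $o\ge n_0$. Its *size* and *index set* are
$$\sigma:=\sqrt{v_n-v_o}+r_o+r_n,\qquad J:=J_o\cup\dots\cup J_{n-1}.$$
During the epoch, $F=H_o$. Let $W$ be the working function just before the merge at $n$. By (9) and Lemma 6(iii),
$$H_n=\theta_nH_o+W,\qquad\theta_nH_o(x_n)=W(x_n)=0,\qquad W=\sum_{j=o}^{n-1}\sum_{i\in J_j}\mu_{ij}\varphi_i^j,\tag{12}$$
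with $\mu_{ij}\ge0$.

The next lemma is the central estimate. Over an epoch of small size, the vector $P_T\xi_n$ moves approximately in a direction from the cone of Lemma 2.

**Lemma 7.** *There is $\gamma_0\in(0,1]$ such that every epoch $[o,n]$ has the following properties.*

(i) *For $o\le j\le n$ and $i\in J\cup I_+$, each of $r_j$, $\|x_j-x_o\|$, $\|\xi_j-\xi_o\|$ and $|\langle a_i,x_j-s\rangle|$ is at most $K\sigma$.*

(ii) *If $\theta_n>0$, then $v_n-v_o\le2e_o+2\|x_n-x_o\|^2$.*

(iii) *If $\sigma\le\gamma_0\sqrt{G_n}$, then some $y\in\operatorname{cone}\{P_Ta_i:i\in J\}$ satisfies*
$$\|P_T(\xi_n-\xi_o)-y\|\le\frac{K\sigma^2}{\sqrt{G_n}},\qquad\sigma\le K(\|y\|+r_o+r_n).\tag{13}$$

**Proof.** (i) The bound on $r_j$ follows from (10). Since $H_o(x_j)\le0$, the lower bound in (11), at index $o$ with $z=x_j$, gives
$$\|x_j-x_o\|^2\le K(e_o+e_j+v_j-v_o)\le K\sigma^2.$$
The bound on $\|\xi_j-\xi_o\|$ then follows from (6). The last bound follows from Lemma 6(ii), (iii) and the triangle inequality.

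(ii) Here $H_o(x_n)=0$. Apply the upper bound in (11) at index $o$ with $z=x_n$, and use $v_n\le g(x_n)$.

(iii) The constants $K$ below do not depend on $\gamma_0\le1$, which we decrease as needed. Let $\mu$ be the sum of the weights $\mu_{ij}$ belonging to nonaffine pieces. Slater's condition gives $W(\bar x)\le-\mu/K$. Since $W(x_n)=0$, it follows that
$$\mu\le K\|\nabla W\|.\tag{14}$$

Consider the two points
$$\check x:=P_\Omega(x_n),\qquad\hat x:=P_{s+T_J}(x_n).$$
Both lie within $K\sigma$ of $x_n$, by Lemma 1, (5) and (i). At both points $g\ge g(s)$; at $\hat x$, this follows from convexity and $\nabla g(s)\perp T_J$. The upper bound in (11) therefore gives, for small $\gamma_0$,
$$\max\{H_n(\check x),H_n(\hat x)\}\le-G_n+K\sigma^2\le-G_n/2.\tag{15}$$

For $i\in J$, convexity gives $\varphi_i(\hat x)\ge\langle a_i,\hat x-s\rangle=0$. For $o\le j<n$, we thus have $\varphi_i^j(\hat x)\ge0$ if $\varphi_i$ is affine, and $\varphi_i^j(\hat x)\ge-K\|\hat x-x_j\|^2\ge-K\sigma^2$ otherwise. Using (14) and $\check x\in\Omega$, we obtain
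$$W(\hat x)\ge-K\sigma^2\|\nabla W\|,\qquad W(\check x)\le0.\tag{16}$$

If $\theta_n=0$, then $W=H_n$, whose gradient is bounded. Then (15) and (16) give $G_n\le K\sigma^2$, which is impossible for small $\gamma_0$. Hence $\theta_n>0$ and $H_o(x_n)=0$.

Put $t=1/\theta_n-1$ and $Z=W/\theta_n$. By (12),
$$tH_n=(H_o-H_n)+Z,\qquad\nabla Z=\xi_n-\xi_o+t\xi_n.\tag{17}$$
In particular, $\|\nabla Z\|\le K(\sigma+|t|)$. The affine function $H_o-H_n$ vanishes at $x_n$ and has gradient of norm at most $K\sigma$. Its absolute value at $\check x$ and $\hat x$ is therefore at most $K\sigma^2$.

If $t<0$, evaluating (17) at $\check x$ gives $|t|G_n/2\le K\sigma^2$. If $t\geq0$, evaluating it at $\hat x$ gives $tG_n/2\le K\sigma^2(1+t)$, since $\sigma$ is bounded. For small $\gamma_0$, both cases yield $|t|\le K\sigma^2/G_n$. Lemma 6(i) also gives $G_n\le K\sigma$. Consequently,
$$|t|+\|\nabla Z\|\le K\sigma^2/G_n.\tag{18}$$

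Define $y=\theta_n^{-1}\sum_{i,j}\mu_{ij}P_Ta_i$. For $o\le j\le n$, (i) and (10) give $\|x_j-s\|\le K\sqrt{G_n}$. The difference $\nabla\varphi_i(x_j)-a_i$ is thus zero for affine pieces and has norm at most $K\sqrt{G_n}$ for the others. By (14),
$$\|P_T\nabla Z-y\|\le K\sqrt{G_n}\,\|\nabla Z\|.$$
Moreover, $\|P_T\xi_n\|\le\|\xi_n-\xi_*\|\le K\sqrt{G_n}$. Applying $P_T$ to the second identity in (17) and using (18) proves the first inequality in (13).

Finally, apply (ii), Lemma 3 with $E=T$, and Lemma 6(ii):
$$\sigma\le K\big(\|P_T(\xi_n-\xi_o)\|+r_o+r_n\big)\le K(\|y\|+r_o+r_n)+K\gamma_0\sigma.$$
For small $\gamma_0$, the last term can be absorbed into the left-hand side. $\square$

We can now bound the number of iterations during which $G_n$ stays nearly constant.

**Lemma 8.** *There are $\gamma\in(0,1/2]$ and $p_0$ such that, whenever $p_0\le p\le p'$ and $G_{p'}\ge(1-\gamma^2)G_p$,*
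$$p'-p\le K\ln(p'+2)\,\big(\ln(1/G_p)\big)^{d+2}.$$

**Proof.** Write $\Gamma=G_p$ and $L=\ln(1/\Gamma)$. We first choose $\gamma$ small, as required below; the constants $K$ do not depend on it. We then choose $p_0\ge n_0$ so that $\epsilon_{p_0}\le\gamma$ and $G_{p_0}\le1/e$. Thus $L\ge1$.

By (10) and Lemma 6(i),
$$\Gamma/K\le r_j\le K\gamma\sqrt\Gamma\qquad(p\le j<p').\tag{19}$$
Every epoch $[o,n]\subseteq[p,p'-1]$ therefore satisfies $\Gamma/K\le\sigma\le K\gamma\sqrt{G_n}$. For small $\gamma$, Lemma 7(iii) applies to it, and the first bound in (13) is at most $K\gamma\sigma$.

*Strings of epochs.* A *string* is a nonempty sequence of consecutive epochs in $[p,p'-1]$. Consider a string with endpoints $o$ and $n$. Denote its successive sizes by $\sigma_k$, their sum by $\Sigma$, and the union of its index sets by $J$. Put
$$R:=\operatorname{dist}(x_o-s,T_J)+\operatorname{dist}(x_n-s,T_J)+r_o+r_n.$$
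We claim that
$$R\le K\Sigma\qquad\text{and}\qquad\Sigma\le KR.\tag{20}$$

By Lemma 7(i), all iterates in the string lie within $K\Sigma$ of one another. Hence $|\langle a_i,x_j-s\rangle|\le K\Sigma$ for all $i\in J\cup I_+$ and $o\le j\le n$. The first inequality follows from (5).

For the second, let $\rho_1=r_o,\rho_2,\dots$ be the residuals $r_j$ at the merge indices of the string, including its endpoints. The rule (7) gives $\rho_{k+1}\le\rho_k/2+\gamma\sigma_k$. Summing,
$$\sum_k\rho_k\le2r_o+2\gamma\Sigma.$$
Let $y_k$ be the vectors from Lemma 7(iii). Summing the first inequality in (13), we get
$$\Big\|P_T(\xi_n-\xi_o)-\sum_ky_k\Big\|\le K\gamma\Sigma.\tag{21}$$
Summing the second and using Lemma 2, we get
$$\Sigma\le K\Big(\Big\|\sum_ky_k\Big\|+r_o+\gamma\Sigma\Big)\le K\big(\|\xi_n-\xi_o\|+r_o+\gamma\Sigma\big).$$
Each $y_k$ is orthogonal to $T_J\subseteq T$, so (21) gives $\|P_{T_J}(\xi_n-\xi_o)\|\le K\gamma\Sigma$. Lemma 3 with $E=T_J$ now yields $\|\xi_n-\xi_o\|\le K(R+\gamma\Sigma)$. Hence $\Sigma\le K(R+\gamma\Sigma)$, and (20) follows for small $\gamma$.

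By (10), (19) and (20), every string satisfies
$$\Gamma/K\le\Sigma\le K\sqrt\Gamma.\tag{22}$$

*The number of epochs.* Define the *rank* of a string as the codimension of $T_J$ in $T$. It lies in $\{0,\dots,d\}$. Let $M_l$ be the largest number of epochs in a string of rank at most $l$, with $M_l=0$ if there is none. In particular, $M_{-1}=0$.

Take a string of rank $l$. Cut off its shortest initial string of rank $l$, and repeat this on what remains for as long as possible. This produces $m\ge1$ blocks and a remainder that is empty or has smaller rank. Each block contains at most $M_{l-1}+1$ epochs, and the remainder contains at most $M_{l-1}$.

The subspace $T_J$ of each block contains that of the whole string and has the same finite codimension in $T$. All these subspaces therefore coincide. Let $t_1,\dots,t_m$ be the total sizes of the blocks. Apply $\Sigma\le KR$ to the union of blocks $i,\dots,j$, and apply $R\le K\Sigma$ to blocks $i$ and $j$. This gives
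$$t_i+\dots+t_j\le K(t_i+t_j)\qquad(i\le j).$$
Lemma 4 and (22) imply $m\le KL$. Consequently, $M_l+1\le KL(M_{l-1}+1)$ for $0\le l\le d$. The interval $[p,p'-1]$ thus contains at most $KL^{d+1}$ epochs.

*The distance between merges.* Suppose that $p\le i<j\le p'$ and no merge index lies strictly between $i$ and $j$. For $i<n<j$, the test (7) fails with $o\le i$. By (10),
$$v_{n+1}-v_i\ge(1+\epsilon_{p'}^2/K)(v_n-v_i).$$
Also, $v_{i+1}-v_i\ge\Gamma^2/K$ by (10) and (19), whereas $v_j-v_i\le\Gamma$. It follows that
$$j-i\le K\epsilon_{p'}^{-2}L=KL\ln(p'+2).$$
The merge indices divide $[p,p']$ into at most $KL^{d+1}+2$ such intervals. This proves the lemma. $\square$

**Theorem 2.** *Assume (R1)–(R4), and let $d$ be the degeneracy of $s$. For each sequence generated by the SHCQA, there is $K$ such that*
$$\|x_n-s\|\le K\exp\Big(-\frac1K\Big(\frac n{\ln n}\Big)^{1/(d+3)}\Big)\qquad(n\ge2).\tag{23}$$
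*In particular, $\|x_n-s\|=o(n^{-a})$ for every $a>0$. The stronger bound*
$$\|x_n-s\|\le Ke^{-n/K}\tag{24}$$
*holds if, in addition, either*

(i) *$c$ and $q$ are differentiable, with gradients Lipschitz on bounded sets; or*

(ii) *all pieces are affine and $d=0$.*

**Proof.** By (10), it suffices to bound $G_n$. Fix $n>p_0$, and group the indices $j\in[p_0,n]$ by the value of
$$\Big\lfloor\frac{\ln(G_{p_0}/G_j)}{-\ln(1-\gamma^2)}\Big\rfloor .$$
There are at most $K\ln(1/G_n)$ groups. Each is an interval to which Lemma 8 applies. Therefore
$$n-p_0\le K\ln(n+2)\big(\ln(1/G_n)\big)^{d+3},$$
which gives (23).

Assume (i). Since $c_n(x_{n+1})\le0$ and $q_n(x_{n+1})\le0$, smoothness gives $\Phi(x_{n+1})\le K\|x_{n+1}-x_n\|^2$. By Lemma 6(i) and (8),
$$G_{n+2}\le G_{n+1}\le K(\Delta_n+\Delta_{n+1})=K(G_n-G_{n+2}).$$
Hence $G_{n+2}\le\frac K{K+1}G_n$, and (24) follows.

Assume (ii). Then $P_Ta_i=0$ for all $i\in I_0$. By (9), Lemma 6(iii) and induction, each $H_n$ has the form $\sum_{i\in I}\mu_i\varphi_i$ with $\mu_i\ge0$. Thus
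$$\|P_T\xi_n\|\le K\sum_{i\notin I_0}\mu_i\le K|H_n(s)|\le KG_n\le Kr_n.$$
Apply Lemma 3 to $(x_n,\xi_n)$ and $(s,\xi_*)$ with $E=T$, and use Lemma 6(ii). Then apply the upper bound in (11) with $z=s$. We obtain
$$\|x_n-s\|\le Kr_n,\qquad G_n\le|H_n(s)|+Kr_n^2.\tag{25}$$
There are two cases.

**Case 1.** Some epoch $[o,n]$ has $\theta_n=0$. By (12), $H_n$ is a combination of pieces indexed by $I_0$, so $H_n(s)=0$. This function is frozen at index $n$, and all pieces added later also vanish at $s$. Hence $H_j(s)=0$ for every $j\ge n$. By (25) and (10),
$$G_j\le K\Delta_j=K(G_j-G_{j+1})\qquad(j\ge n),$$
which gives (24).

**Case 2.** Every epoch $[o,n]$ has $\theta_n>0$. Lemma 7(ii) and (25) give
$$v_n-v_o\le K(r_o+r_n)^2.\tag{26}$$
By (7), $r_n\le r_o/2+K\epsilon_n(r_o+r_n)$. Since $\epsilon_n\to0$, all sufficiently late epochs satisfy $r_n\le\frac34r_o$. Summing (26) over such an epoch and all its successors gives $G_o\le Kr_o^2$.

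For $o\le j<n$ we have $r_j\ge r_o/2$, because no merge occurs strictly inside the epoch. Therefore
$$(n-o)\,r_o^2/4\le K\sum_{j=o}^{n-1}\Delta_j\le KG_o\le Kr_o^2.$$
The epochs thus have bounded length, while the bound $Kr_o^2$ on $G_o$ decreases geometrically from one epoch to the next. Since $G_n$ is nonincreasing, (24) follows. $\square$

## 4. Exemplifications in Signal Recovery

The comparison in this section is analytical; we report no numerical experiments. Let $A\in\mathbb R^{M\times N}$ be a measurement matrix, $b\in\mathbb R^M$ an observation, and $\varsigma>0$. As in [6], take
$$c(x)=\|x\|_1-\varsigma,\qquad h(x)=\tfrac9{20}\|x\|_2^2.$$
Then $s$ is the element of $\Omega$ of least Euclidean norm, and $\xi_*=-s/10$. The function $c$ has $2^N$ affine pieces, but an iteration uses only one sign vector.

**Corollary 1.** *Let $Q=\{b\}$ with $b\ne0$, put $q(y)=\|y-b\|_2$, and assume $\Omega\ne\emptyset$. Then the SHCQA satisfies (23) with $d\le N$. It converges linearly if $\Omega$ is a singleton or if $\|s\|_1<\varsigma$. On the same problem, every infinite IVTCQA sequence meeting the requirements of [6] satisfies $\sum_n\|x_n-s\|=\infty$.*

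**Proof.** The function $q$ is the distance to a polyhedron. Hence all pieces are affine, and (R4) holds. If $\Omega=\{s\}$, then $N_\Omega(s)=\mathbb R^N$. If $\|s\|_1<\varsigma$, then $N_\Omega(s)$ is the range of $A^*$. In both cases the normal cone is a subspace, so $d=0$. Finally, $b\ne0$ implies $s\ne0$, so Proposition 2 applies. $\square$

The next corollary allows a tolerance for noise in the observation.

**Corollary 2.** *Let $q(y)=\|y-b\|_2^2-\varepsilon^2$, where $0<\varepsilon<\|b\|_2$. Suppose that some $\bar x$ satisfies $\|\bar x\|_1\le\varsigma$ and $\|A\bar x-b\|_2<\varepsilon$. Then the SHCQA satisfies (23) with $d\le N$, whereas every infinite IVTCQA sequence meeting the requirements of [6] has nonsummable errors.*

**Proof.** The only possibly nonaffine piece is $q\circ A$, and it is negative at $\bar x$. Thus (R4) holds. Also $0\notin\Omega$, so $\xi_*\ne0$. Apply Theorem 2 and Proposition 2. $\square$

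## 5. Conclusions

The SHCQA converges strongly to the same solution as the algorithm of [6], under the same assumptions on the problem, and it has no vanishing viscosity weight. For piecewise smooth constraints satisfying Slater's condition, its error decays faster than every power of $1/n$, with two stored half-spaces regardless of the number of pieces. Within this class, the rate is linear for smooth constraints and for strictly complementary polyhedral problems. When $\nabla h(s)\ne s$, no admissible choice of parameters gives the algorithm of [6] even summable errors.

The constants in these rates depend on the problem and on the generated sequence, and we have not estimated them. We do not know whether a fixed number of stored half-spaces can give a linear rate under (R1)–(R4) alone.
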